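# LEGENDRE–CLEBSCH CONDITIONS OF ARBITRARY DEGREE: AN EXPLICIT FORM AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krener asked whether the cubic and higher necessary conditions arising from his high order maximal principle have a systematic form. We study this for smooth control-affine problems with terminal constraints and fixed terminal time, on arcs where the control is smooth and interior. Suppose the first Lie brackets not annihilated by the adjoint variable of a normal minimizing arc contain the controlled fields $k$ times and the drift $h$ times. For $h<k$ we determine exactly which values the adjoint variable can take on these brackets: apart from automatic linear relations, one explicit polynomial must vanish and another must be nonpositive. The same conditions hold without normality under an inequality between bidegrees, and they are sufficient for the homogeneous model problem. The range is sharp. For every even $k\ge4$ and odd $h>k$, with sufficiently many controls, the set of possible values is not semialgebraic and membership in it is undecidable.

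## 1. Introduction

Before turning to general systems, consider a chain of integrators $\dot v_0=u$, $\dot v_j=v_{j-1}$ which starts and ends at rest, with cost

$$\int P(v_0,v_1,\dots)\,dt. \tag{1.1}$$

Let $P$ be a homogeneous polynomial of degree $k$, and let the subscripts in each of its monomials add up to $h-1$. We call this sum the *order* of $P$. The cost then appears in the Lie brackets with $k$ controlled fields and $h$ drifts.

The control $u=0$ is minimal if $P\ge0$ everywhere. In general this is not necessary, because the dynamics ties the $v_j$ together. For example, the integral of $v_0^2v_2^2-cv_1^4$, where $k=4$ and $h=5$, is nonnegative up to a positive critical value of $c$ [4, Prop. 1.21].

Now suppose that $h<k$ and that $P(b)<0$ at some point $b$. Steer $(v_1,v_2,\dots)$ to $(b_1,b_2,\dots)$ over a long time $\sigma$, with $v_j=O(\sigma^{j-1})$. This costs $O(\sigma^{h-k})$, which tends to zero. Apply a brief pulse with $v_0=b_0$ and return just as slowly. The total cost is negative, and by homogeneity the motion can be made as short and as weak as we please. So for $h<k$ the integral inequality is equivalent to the pointwise one. We shall show that this is a general law for singular extremals, and that the line $h=k$ is its exact boundary.

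The quadratic case is classical. The generalized Legendre–Clebsch conditions of Kelley, Kopp and Moyer [13] and Goh [9] were extended by Krener [16] to problems with terminal constraints and without normality, by means of the high order maximal principle (HMP). Krener also derived a cubic test in an example, and closed by asking whether the tests of higher degree could be made systematic.

Much is known about individual brackets. Sussmann [22] showed that one-sided effects come only from brackets with $k$ even and $h$ odd, and Bianchini and Stefani [6] developed this along trajectories. Stefani [21] treated $h=1$ for a scalar control. Kawski [11], Agrachev and Gamkrelidze [2] and Krastanov [14] found further two-sided brackets. Higher order Goh conditions in corank one are given in [7]. Beauchard and Marbach obtained new obstructions [3], [4], and recently constructed Hall bases which split into good and bad brackets in every degree [5]. As they point out [4, Remark 1.22], when brackets with the same $k$ and $h$ compete, the outcome can depend on the sizes of the coefficients. For unbounded controls, Agrachev [1] described the universally available directions by conjugating the drift with the flows of the controlled fields, and related them to nonnegative polynomials.

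Our aim is to find *all* the restrictions, equalities and inequalities alike, which optimality places on the first nonvanishing brackets. The answer has two parts.

* For $h<k$ the restrictions are a Goh condition and a Weierstrass condition, each conjugated by arbitrary combinations of the brackets $ad^j(a_0)a_i$, $j\ge1$. No further restriction on these brackets is valid. A version without normality is given in Theorem 2.2.
* For even $k\ge4$ and odd $h>k$, with enough controls, no finite system of polynomial conditions and no algorithm describes the restrictions.

The conditions are necessary for the original problem. We prove them sufficient only for the homogeneous model, since later brackets may still destroy optimality.

The results are stated in § 2. In § 3 the HMP is reduced to a test on a nilpotent model, and in § 4 this test is solved. Normal extremals with $h<k$, and scalar controls in particular, are treated in § 5. The case $h>k$ is treated in § 6.

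## 2. The conditions

Consider the system

$$\dot x=a_0(x)+\sum_{i=1}^l u_ia_i(x),\qquad x(t^0)=x^0,\qquad u(t)\in\Omega\subseteq\mathbb R^l, \tag{2.1}$$

where $x=(x_0,\dots,x_n)$, $x_0=t$, the vector fields are $C^\infty$ and the controls are piecewise $C^\infty$. The terminal time $t^e$ is fixed. We minimize $y_0(x(t^e))$ subject to $y_i(x(t^e))=0$, $i=1,\dots,m$. The $y_i$ are smooth functions of $x_1,\dots,x_n$ with independent differentials.

Let $u^0(t)$, $x(t)$ be the reference pair. A covector $\lambda(t)=(\lambda_1,\dots,\lambda_n)$ satisfies the Pontryagin maximum principle (PMP) if it is a nontrivial solution of the adjoint equation, $u^0(t)$ maximizes $\lambda(t)\sum u_ia_i(x(t))$ over $\Omega$ wherever $u^0$ is continuous, and

$$\lambda(t^e)=\sum_{i=0}^m\nu_i\frac{\partial y_i}{\partial x}(x(t^e)),\qquad \nu_0\le0. \tag{2.2}$$

We examine open subintervals on which $u^0$ is smooth and interior to $\Omega$. There we absorb $\sum u_i^0(x_0)a_i$ into $a_0$ and measure the control from $u^0$, so that $u^0=0$. The bracket is $[a,b]=(\partial b/\partial x)a-(\partial a/\partial x)b$.

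Following [16], let $D^k_h$ be the space of Lie elements of degree $h$ in the indeterminate $a_0$ and of total degree $k$ in $a_1,\dots,a_l$. We call $(k,h)$ the *bidegree*, and put $D^k=\sum_hD^k_h$ and $D_0=\sum_kD^k_0$. The bidegrees considered below have $k\ge1$.

Fix an irrational $r>1$ and order the bidegrees by their *weight* $rk+h$. This corresponds to variations of duration $s$ and amplitude $s^{r-1}$. Let $F_w(t)$ be the span of the values at $x(t)$ of the brackets with $k\ge1$ and weight at most $w$. A time is *regular* if all the dimensions $\dim F_w$ are constant near it. These dimensions are lower semicontinuous, nondecreasing in $w$ and at most $n$, so the regular times form an open dense subset of each subinterval.

Let $\mathfrak h^k_h(t)$ consist of those $X\in D^k_h$ for which $X(x(t))$ lies in the span of the values of brackets of earlier bidegree, and put

$$\mathfrak h(t)=\mathbb Ra_0\oplus\bigoplus\mathfrak h^k_h(t).$$

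A bidegree is *active* if $\mathfrak h^k_h\ne D^k_h$. There are at most $n$ active bidegrees. A *symbol* of bidegree $(k,h)$ is a linear functional $\ell$ on $D^k_h$ which vanishes on $\mathfrak h^k_h$. We apply it to a Lie series by taking the component of bidegree $(k,h)$.

For a piecewise smooth $u:[0,T]\to\mathbb R^l$, let $S(u)$ be the value at $T$ of the formal solution of $\dot S=S(a_0+\sum u_ia_i)$, $S(0)=1$. Then $\Lambda(u)=\log S(u)$ is a Lie series. Call $u$ a *loop* for $(k,h)$ if all components of $\Lambda(u)$ of earlier bidegree lie in $\mathfrak h$. A symbol *passes* if

$$\ell(\Lambda(u))\le0\quad\text{for every loop }u. \tag{2.3}$$

An active bidegree is *exposed* if no nonzero symbol of an earlier active bidegree passes.

**THEOREM 2.1.** *If $u^0$ is minimal, there exists a $\lambda(t)$ satisfying the PMP with the following property. For every irrational $r>1$, every regular time $t$ and every exposed bidegree $(k,h)$, $\lambda(t)$ annihilates the brackets of earlier bidegree, and the symbol $\ell(X)=\lambda(t)X(x(t))$, $X\in D^k_h$, passes. The same holds, without (2.2), if $x(t^e)$ is a boundary point of the set accessible at time $t^e$.*

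*If $(k,h)$ is exposed and $k$ is odd or $h$ is even, then only the zero symbol passes.*

In substance this theorem combines the arguments of [16], [22] and [6]. We include a proof because we need it in this form. The real difficulty is that (2.3) involves infinitely many controls, and the next theorem removes it.

Call an active bidegree $(k,h)$ with $h\ge1$ *steep* if every earlier active bidegree $(k',h')$ satisfies

$$h'=0\qquad\text{or}\qquad h'/k'>h/k. \tag{2.4}$$

This is automatic when $h=1$. It also holds when $h<k$ and the earlier active bidegrees all have $k'=1$. Let $D_+$ be the sum of all $D^{k'}_{h'}$ with $k'\ge1$ and $h'/k'>h/k$.

**THEOREM 2.2.** *Suppose $(k,h)$ is exposed and steep at a regular time. A symbol $\ell$ passes if and only if*

$$\ell\big(e^{ad\,V}Z\big)=0, \tag{2.5}$$

$$\ell\big(e^{ad\,V}e^{ad\,W}a_0\big)\le0 \tag{2.6}$$

*for all $V\in D_+$, $W\in D_0$ and $Z\in\mathfrak h\cap D_0$. It suffices to take $V$ in the sum of the $D^{k'}_{h'}$ over the earlier active bidegrees with $h'\ge1$.*

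The left sides are polynomials in finitely many coefficients of $V$, $W$ and $Z$. By Theorem 2.1, a minimal control has a single adjoint variable which satisfies (2.5) and (2.6) at all exposed steep bidegrees. No normality is assumed. For a scalar control and $h=1$, (2.6) reads $\lambda\,ad^k(a_1)a_0\le0$, the condition of Kelley for $k=2$ and of Stefani for larger $k$.

For normal extremals the result takes a definitive form. An extremal is *normal of type* $(k,h)$, $k\ge2$, on a subinterval if at each of its times:

* $D^1(x(t))$ has dimension $n-1$;
* $D^1(x(t))$ contains $D^{k'}_{h'}(x(t))$ when $k'<k$, and when $k'=k$ and $h'<h$;
* $D^1(x(t))$ does not contain $D^k_h(x(t))$.

The adjoint variable is then unique up to a factor, and $(k,h)$ is the lexicographically first bidegree on which it does not vanish.

For a fixed number $l$ of controls, let $C^k_h$ consist of $0$ and all functionals $X\mapsto\lambda(t)X(x(t))$ on $D^k_h$ which arise, in any problem (2.1), from a minimal control that is normal of type $(k,h)$ near $t$, with $\nu_0<0$. To know $C^k_h$ is to know every necessary condition on these brackets. By Theorem 2.1 it is $\{0\}$ unless $k$ is even and $h$ is odd.

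Put $D^{\ge2}=\sum_{k\ge2}D^k$, and let $R^k_h$ be the part of bidegree $(k,h)$ of $[a_0,D^{\ge2}]+[D^{\ge2},D^{\ge2}]$.

**THEOREM 2.3.** *Let $k$ be even and $h$ odd.*

(a) *If $h<k$, then for every $l$ the set $C^k_h$ consists of the functionals which vanish on $R^k_h$ and satisfy (2.5) and (2.6) for all*

$$V\in D^1_1+\dots+D^1_h,\qquad W\in D_0,\qquad Z\in[D_0,D_0].$$

*In particular $C^k_h$ is semialgebraic, and membership of rational functionals is decidable.*

(b) *There is an $l_0$ such that, for all $l\ge l_0$, all even $k\ge4$ and all odd $h>k$, the set $C^k_h$ is not semialgebraic and membership of rational functionals is undecidable.*

Thus the quadratic theory, which is algebraic for every $h$, is the exception.

## 3. Proof of Theorem 2.1

Let $t^1$ be regular. Choose brackets $b_j$, of bidegree $(k_j,h_j)$ and weight $w_j$, such that for each $w$ those with $w_j\le w$ give a basis of $F_w(t)$ for $t$ near $t^1$. Complete them to a basis of each $D^k_h$ by brackets $X_i$. There are smooth functions $c_{ij}(t)$ such that

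$$K_i(t)=X_i-\sum_{w_j\le w(X_i)}c_{ij}(t)b_j \tag{3.1}$$

vanishes at $x(t)$, where $w(X_i)$ is the weight of $X_i$. The parts of highest weight of the $K_i(t)$, together with $a_0$, form a basis of $\mathfrak h(t)$.

**LEMMA 3.1.** *$\mathfrak h(t)$ is a Lie subalgebra.*

*Proof.* The bracket of two vector fields which vanish at a point vanishes there. Hence the part of highest weight of $[K_i,K_j]$ lies in $\mathfrak h$. If the $c_{ij}$ are regarded as functions of $x_0$, then $K_i$ vanishes along an integral curve of $a_0$, and so does $[a_0,K_i]$. The terms containing $\dot c_{ij}$ have lower weight, so $\mathfrak h$ is stable under $ad\,a_0$. Q.E.D.

We now construct the *model* of an active bidegree $(k,h)$ of weight $w$. The construction, Lemma 3.2 and § 4 use only the fact that $\mathfrak h$ is a bigraded subalgebra containing $a_0$.

Discard all Lie elements of weight greater than $w$. Let $G$ be the resulting simply connected nilpotent group and let $H=\exp\mathfrak h$. Solving weight by weight, every element of $G$ is uniquely the product of an element of $H$ and $\exp\sum z_jb_j$. So the $z_j$ are global coordinates on $H\backslash G$, whose origin we denote by $o$. Give $z_j$ the bidegree $(k_j,h_j)$.

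Through the right action, each Lie element $X$ defines a polynomial vector field $X^\#$, and $X^\#(o)$ is the class of $X$ modulo $\mathfrak h$. Since $\mathfrak h$ is bigraded,

$$X^\#z_j\ \text{ is homogeneous of bidegree }(k_j-k',\,h_j-h')\quad\text{if }X\in D^{k'}_{h'}. \tag{3.2}$$

The model system is $\dot z=a_0^\#+\sum u_ia_i^\#$, with unrestricted controls. A control $u$ carries $z$ to $z\cdot S(u)$. By (3.2), trajectories are mapped to trajectories by

$$z_j(t)\mapsto\alpha^{k_j}\sigma^{h_j}z_j(t/\sigma),\qquad\alpha,\sigma\ne0. \tag{3.3}$$

Call the coordinates of bidegree $(k,h)$ the *top* and the others the *base*. No vector field depends on the top. The loops are exactly the controls which lead from the origin of the base back to it. For a symbol $\ell$ put

$$\varphi=\sum_{\rm top}\ell(b_j)z_j.$$

Then $X^\#\varphi(o)=\ell(X)$. Since $D^k_h$ is central, the increment of $\varphi$ along a loop is $\ell(\Lambda(u))$.

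A loop is *nondegenerate* if it begins with finitely many constant pieces, and its final base point is a submersion as a function of their durations.

**LEMMA 3.2.** *Suppose $(k,h)$ is exposed.*

(a) *Any point of the base can be steered to any other.*

(b) *There is a nondegenerate loop.*

(c) *No nonzero symbol vanishes on all loops. If $k$ is odd or $h$ is even, no nonzero symbol passes.*

*Proof.* The top increments of loops form a convex cone, by concatenation and (3.3). If no nonzero symbol passes, this cone is the whole space. If in addition the base is controllable, then so is the model: go to the origin of the base, make a suitable loop, and go on to the target. The base of an active bidegree is the model of the preceding one, or a point, so (a) follows by induction.

The brackets span the tangent space at every point. By the accessibility theorem [15] there is therefore a piecewise constant control whose endpoint is a submersion as a function of the durations. Following it by a return to the origin of the base gives (b).

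If $\ell\ne0$ vanished on all loops, then by (a) the value of $\varphi$ at a point accessible from $o$ would be determined by the base coordinates. The accessible set would have no interior, contrary to [15]. Finally, (3.3) multiplies the increment of a loop by $\alpha^k\sigma^h\operatorname{sgn}\sigma$. This can be $-1$ unless $k$ is even and $h$ is odd, and then a passing symbol vanishes on all loops. Q.E.D.

Call $v\in\mathbb R^n$ a *direction of variation* at $t$ if there are $w>0$ and admissible controls $u_s$, for small $s>0$, whose trajectories satisfy

$$x_s(t)=x(t)+s^wv+o(s^w).$$

We require the $u_s$ to be uniformly bounded, continuous in $s$ in the $L^1$ norm, and equal to $u^0$ outside an interval $[t-Cs,t]$.

**LEMMA 3.3.** *Let $(k,h)$ be exposed at $t^1$. Let $u$ be a nondegenerate loop with top increments $z_j(u)$, and let $\gamma_j$ be arbitrary numbers. For $t$ near $t^1$ there is a direction of variation $v(t)$, continuous in $t$, with*

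$$v(t^1)=\sum_{\rm base}\gamma_jb_j(x(t^1))+\sum_{\rm top}z_j(u)b_j(x(t^1)).$$

*Proof.* Let $\delta_s$ multiply elements of weight $w'$ by $s^{w'}$, and put

$$K_i(t,s)=X_i-\sum_js^{w(X_i)-w_j}c_{ij}(t)b_j.$$

These elements are continuous at $s=0$, where together with $a_0$ they span $\mathfrak h(t)$. Moreover $\delta_sK_i(t,s)$ is a multiple of $K_i(t)$, and so vanishes at $x(t)$.

Let $u_p$ be obtained from $u$ by giving its initial pieces the durations $p$, and let $T$ be its total duration. For $(p,t,s)$ near its reference value, where $t=t^1$ and $s=0$, the implicit function theorem gives a factorization in $G$,

$$e^{-Ta_0}S(u_p)=\exp\Big(\sum\xi_iK_i(t,s)\Big)\exp\Big(\sum z_jb_j\Big). \tag{3.4}$$

Here $\xi$, $z$ and their derivatives with respect to $p$ are continuous in $(p,t,s)$. For $t=t^1$ and $s=0$, $z$ is the endpoint of $u_p$ in the model. By nondegeneracy we can choose $p=p(t,s)$ continuously so that $z_j=\gamma_js^{w-w_j}$ for all base coordinates.

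On $[t-sT,t]$ use the control $s^{r-1}u_p$, with time contracted by the factor $s$. It is admissible for small $s$. By the Chen–Fliess expansion (see [22]), $x_s(t)$ is obtained up to $o(s^w)$ by applying $\delta_s$ of the left side of (3.4) to the coordinate functions at $x(t)$, with words acting as differential operators. The same expansion applies to the two successive flows on the right side. The first flow leaves $x(t)$ fixed. The second moves it by

$$s^w\Big(\sum_{\rm base}\gamma_jb_j+\sum_{\rm top}z_jb_j\Big)(x(t))+o(s^w).$$

Q.E.D.

*Proof of Theorem 2.1.* Transport to $t^e$, by the linearized flow, all the directions of Lemma 3.3 for all $r$, and the usual needle directions at continuity points of $u^0$. Let $K$ be the convex cone which they generate.

Each generator belongs to a continuous family indexed by time. So any finite set of generators can be approximated by transported directions $v_i$ which arise at distinct times. Perform the corresponding variations together, with $c_i=s_i^{w_i}$. The flow of a bounded control over a time $O(s)$ has derivative $I+O(s)$. Hence the endpoint is a continuous function of $c\ge0$ of the form

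$$x(t^e)+\sum c_iv_i+o(|c|).$$

If $(-1,0,\dots,0)$ were interior to $(\partial y/\partial x)K$, Brouwer's theorem would give an admissible trajectory satisfying the constraints with smaller cost, exactly as in [16, Thm. 3.6]. So there is a nonzero covector (2.2) which is nonpositive on $K$. Similarly, $K=\mathbb R^n$ would make $x(t^e)$ an interior point of the accessible set, which gives a covector in the boundary case.

The needle directions now give the PMP. Since the $\gamma_j$ are arbitrary, $\lambda(t)$ annihilates the earlier brackets, and (2.3) holds for nondegenerate loops. Any loop can be appended to a nondegenerate one, whose increment can be made arbitrarily small by (3.3). So (2.3) holds for all loops. The last assertion is Lemma 3.2(c). Q.E.D.

## 4. Proof of Theorem 2.2

Split the base coordinates into $p$, those with $h_j=0$, and $q$, those with $h_j/k_j>h/k$. By steepness there are no others. Let $\Sigma$ be the subspace $\{p=0\}$ of the model. The first lemma says that $\Sigma$ can be entered and left at no cost.

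**LEMMA 4.1.** *For every $q$ and every $\varepsilon>0$, the base point $(0,q)$ has a neighborhood whose points can be reached from the origin, and steered to the origin, with increments of $\varphi$ of modulus less than $\varepsilon$.*

*Proof.* By varying a nondegenerate loop we reach all points of a neighborhood $U$ of the origin with increments bounded by some $C$. By (3.3) with $\sigma=-1$, after shrinking $U$, these points can be steered to the origin with the same bound.

Choose $\kappa>h/k$ smaller than all the ratios $h_j/k_j$ of the coordinates $q$. Apply (3.3) with $\alpha=\sigma^{-\kappa}$ and let $\sigma\to\infty$. Each coordinate in $q$ is multiplied by $\sigma^{h_j-\kappa k_j}\to\infty$, so the image of $U$ is eventually a neighborhood of $(0,q)$. The bound on the increments becomes $C\sigma^{h-\kappa k}$, which tends to zero. Q.E.D.

The second lemma expresses derivatives of $\varphi$ on $\Sigma$ by brackets at the origin.

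**LEMMA 4.2.** *If $X^\#$ is tangent to $\Sigma$ and $V\in D_+$, then $o\cdot e^V\in\Sigma$ and*

$$\ell(e^{ad\,V}X)=(X^\#\varphi)(o\cdot e^V). \tag{4.1}$$

*Proof.* Consider a component of $V$ of bidegree $(k',h')$. Since $h'\ge1$, it annihilates $p$, by (3.2). Applied to $\varphi$ it gives a polynomial of bidegree $(k'',h'')=(k-k',h-h')$, for which $kh''-hk''<0$. Every monomial in $q$ has $kh''-hk''\ge0$. So this polynomial vanishes on $\Sigma$. Thus the flow of $V^\#$ preserves $\Sigma$ and the values of $\varphi$ on it. It follows that

$$\varphi\big(o\cdot\exp(t\,e^{ad\,V}X)\big)=\varphi(o\cdot e^Ve^{tX}e^{-V})=\varphi(o\cdot e^Ve^{tX}).$$

Differentiate at $t=0$. Q.E.D.

For $W\in D_0$, every term of $e^{ad\,W}a_0$ contains $a_0$, so the corresponding field annihilates $p$. The $p$-components of a field from $D_0$ depend only on $p$. For $Z\in\mathfrak h\cap D_0$ they vanish at $o$, and hence on $\Sigma$. So Lemma 4.2 applies to both kinds of fields.

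If $V$ is a combination of the $b_j$ belonging to $q$, then $o\cdot e^V$ has these coefficients as its coordinates $q$. Therefore (2.5) and (2.6), with either range of $V$, are equivalent to

$$Z^\#\varphi=0\quad\text{and}\quad(e^{ad\,W}a_0)^\#\varphi\le0\qquad\text{on }\Sigma. \tag{4.16}$$

*Necessity.* Suppose $\ell$ passes. Let $g\in G$ be a limit of elements $S(u)$, and suppose that $z$ and $z\cdot g$ both lie in $\Sigma$. By Lemma 4.1, the approximating trajectories starting at $z$ can be completed to loops with arbitrarily small additional increments. Hence

$$\varphi(z\cdot g)\le\varphi(z).$$

Such limits form a semigroup. It contains $e^{ta_0}$ for $t\ge0$. By using large controls for short times, it also contains all $e^{ta_i}$ with $i\ge1$ and $t\in\mathbb R$, and therefore the group $\exp D_0$ which they generate. Take $g=e^{\pm tZ}$ and $g=e^We^{ta_0}e^{-W}$, and differentiate at $t=0$. This gives (4.16).

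*Sufficiency.* Assume (4.16), and let $u$ be a loop on $[0,T]$. Let $e^{W(t)}\in\exp D_0$ be the solution of the formal equation without drift, and write the solution with drift as $S(t)=g(t)e^{W(t)}$. Then

$$\dot g=g\;e^{ad\,W(t)}a_0.$$

So $o\cdot g(t)$ stays in $\Sigma$, and $\varphi$ does not increase along it.

Put $Z=W(T)$. The points $o\cdot e^Z$ and $o\cdot g(T)e^Z$ have the same coordinates $p$, and these vanish because $u$ is a loop. All other coordinates of $o\cdot e^Z$ vanish by (3.2), since they have $h_j\ge1$. Thus $e^Z\in H$, that is, $Z\in\mathfrak h\cap D_0$. By (4.16),

$$\ell(\Lambda(u))=\varphi(o\cdot g(T)e^Z)=\varphi(o\cdot g(T))\le0.$$

Q.E.D.

*Remark.* Leaving the reference in order to use a direction available elsewhere is the idea of Coron's return method [8], and conjugation of variations occurs in [1], [2] and [14]. The point here is that under (2.4) the conjugations by $D_+$ are free, and that they exhaust the possibilities.

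## 5. Normal extremals with $h<k$

Suppose a minimal control is normal of type $(k,h)$ near $t$. Locally, $D^1(x(t))$ is spanned by the $D^1_j$ with $j\le j_0$, for some $j_0$. Choose $r>\max(h,j_0)$. Then the active bidegrees are $(k,h)$ and some of the $(1,j)$ with $j\le j_0$. By the last assertion of Theorem 2.1, $(k,h)$ is exposed at regular times. If $\nu_0<0$, the adjoint variable is a positive multiple of the one in that theorem.

*Proof of Theorem 2.3(a).* Since $h<k$, the bidegree is steep and $D^1_j\subseteq D_+$ for $j\ge1$. The subalgebra $\mathfrak h$ contains $a_0$ and every $D^{k'}_{h'}$ with $k'\ge2$ other than $D^k_h$. So it contains $R^k_h$ and $[D_0,D_0]$. The stated conditions now follow from Theorems 2.1 and 2.2 at regular times, and at the other times by continuity.

Conversely, let $\ell\ne0$ satisfy the conditions. Define $\mathfrak h$ to be the span of $a_0$, the $D^1_j$ with $j>h$, the kernel of $\ell$, and all $D^{k'}_{h'}$ with $k'\ge2$ other than $D^k_h$. This is a subalgebra because $\ell$ vanishes on $R^k_h$, and $\mathfrak h\cap D_0=[D_0,D_0]$. The bidegree $(k,h)$ is exposed and steep, so $\ell$ passes by § 4.

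In the model, with time adjoined as a coordinate, minimize $-\varphi$ subject to the base returning to the origin. The control $u=0$ is minimal and normal of type $(k,h)$. Its adjoint variable is $d\varphi$, with $\nu_0=-1$, and this restricts to $\ell$. The final assertion follows from the Tarski–Seidenberg theorem. Q.E.D.

For a scalar control, $[D_0,D_0]=0$ and only one polynomial remains. Put $M_j=(-ad\,a_0)^ja_1$ and

$$P_\ell(v)=\ell\Big(\exp\Big(ad\sum_{j\ge1}v_jM_j\Big)\exp(v_0\,ad\,a_1)\,a_0\Big). \tag{5.1}$$

This has degree $k$ and order $h-1$. Let $\Pi$ be the convex hull of the exponent vectors of those monomials of degree $k$ and order $h-1$ which are squares.

**COROLLARY 5.1.** *Let $l=1$, $k$ even, $h$ odd and $h<k$. The map $\ell\mapsto P_\ell$ is a bijection from $C^k_h$ onto the nonpositive polynomials of degree $k$ and order $h-1$. The coefficients of $P_\ell$ whose exponents lie outside $\Pi$ vanish, and the remaining coefficients satisfy no linear relation on $C^k_h$.*

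*Proof.* Let $Q$ have degree $k$ and order $h-1$, and consider

$$\dot v_0=u,\qquad\dot v_j=v_{j-1}\quad(1\le j\le h),\qquad\dot\varphi=Q(v). \tag{5.2}$$

This system is homogeneous in the sense of (3.2), and the $v$-component of $M_j$ is $\partial/\partial v_j$. Let $\ell(X)=X\varphi(0)$. The computation of Lemma 4.2 applies and gives $P_\ell=Q$. If $Q\le0$, then $u=0$ minimizes $-\varphi$, so $\ell\in C^k_h$. Thus the map is onto.

If two elements of $C^k_h$ had the same polynomial, both signs of their difference would pass in the model constructed above. By Lemma 3.2(c) the difference is zero.

The vertices of the Newton polytope of a nonpositive polynomial are exponents of squares [18]. This gives the vanishing of the coefficients outside $\Pi$. By the inequality of the means, a monomial with exponent in $\Pi$ is bounded in modulus by the sum of the squares. So it is a difference of two nonpositive polynomials of the required kind. Q.E.D.

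*Example 5.1.* For $h=3$ and any even $k\ge4$, the complete conditions are

$$\lambda\,[M_2,\,ad^{k-1}(a_1)a_0]=0,\qquad\lambda\,ad^2(M_1)\,ad^{k-2}(a_1)a_0\le0.$$

For $k=4$ these are the good and bad quartic brackets of [11] and [4].

For $h=5$ and even $k\ge6$, the coefficients of $v_0^{k-1}v_4$ and $v_0^{k-2}v_1v_3$ vanish. What is left has the form

$$P_\ell=v_0^{k-4}\big(a\,v_0^2v_2^2+b\,v_0v_1^2v_2+c\,v_1^4\big),$$

and the complete condition is $a\le0$, $c\le0$, $b^2\le4ac$.

*Example 5.2.* The conditions also apply when the quadratic tests hold strictly. Consider a chain $v_0,\dots,v_8$ which starts and ends at rest, with $|u|\le1$, and minimize

$$\int\big(v_8^2+v_0^6v_3^2+v_0^4v_1^2v_2^2+v_0^2v_1^6+\varepsilon\,v_0^5v_2^3\big)\,dt.$$

The control $u=0$ satisfies the strict generalized Legendre–Clebsch condition, at bidegree $(2,17)$. The other terms have bidegree $(8,7)$, and every square of that bidegree appears with the favorable sign.

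For $r=\sqrt2$, however, $(8,7)$ precedes $(2,17)$, and it is exposed and steep. Condition (2.6) requires the polynomial of degree eight to be nonnegative. On $v_1=v_3=0$ it reduces to $\varepsilon v_0^5v_2^3$. So for every $\varepsilon\ne0$ the control $u=0$ fails to be minimal, however short the interval.

*Example 5.3.* Let $Q$ in (5.2) be vector-valued, of degree $k$ and order $h-1$, where $1\le h<k$. Then the system is locally controllable from the origin, in arbitrarily short time and with arbitrarily small controls, if and only if there is no covector $\lambda\ne0$ with $\lambda Q\le0$ everywhere. Indeed, such a covector makes $\lambda\varphi$ monotone. Conversely, if the origin is a boundary point of the accessible set, Theorems 2.1 and 2.2 supply such a covector.

## 6. Vector controls with $h>k$

In this section $k\ge4$ is even and $h>k$ is odd. Hardness results for controllability go back to Sontag [20] and Kawski [12], and undecidability has been proved for the stability of homogeneous vector fields [19]. We use Hilbert's tenth problem together with a polynomial penalty, a device used for graph densities by Hatami and Norine [10]. The task is to fit the construction into each single bidegree with $h>k$.

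Let $P$ be a polynomial of degree $k$ and order $h-1$ in $v_0,\dots,v_h\in\mathbb R^l$. Let $\ell_P(X)=X\varphi(0)$, $X\in D^k_h$, for the system (5.2) with $Q=-P$. It depends linearly on $P$, with rational coefficients. Call a smooth compactly supported control *closed* if the variables which occur in $P$ also have compact support.

**LEMMA 6.1.** *$\ell_P\in C^k_h$ if and only if $\int P\,dt\ge0$ for every closed control.*

*Proof.* Suppose the inequality holds. By mollification it extends to piecewise smooth controls which bring the chains back to rest. So $u=0$ minimizes $-\varphi$. Unless $\ell_P=0$, this control is normal of type $(k,h)$. In both cases $\ell_P\in C^k_h$.

Conversely, let $\ell_P\in C^k_h$. If the moments of $u$ vanish up to order $j_0$, then so do the components of $\Lambda(u)$ in $D^1_j$ for $j\le j_0$. By the opening paragraph of § 5 and continuity in $t$, there is therefore a $j_0\ge h$ such that $\ell_P(\Lambda(u))\le0$ for all these controls.

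The endpoint of the nilpotent system (5.2) is the time-one flow of the vector field $\Lambda(u)$. For the controls just described, its component of bidegree $(k,h)$ is the constant field $\ell_P(\Lambda(u))\,\partial/\partial\varphi$, and the other components vanish at the origin. Hence $\int P\,dt=-\ell_P(\Lambda(u))\ge0$.

Finally, let $u$ be any closed control. For large $L$, replacing it by $u(t)-u(t-L)$ doubles $\int P\,dt$, since $k$ is even, and adds a vanishing moment. Repeating this reduces the general case to the preceding one. Q.E.D.

**LEMMA 6.2.** *For each $d\ge1$ there is an $l$, independent of $k$ and $h$, with the following property. Let $\Gamma\in\mathbb Z[\theta_1,\dots,\theta_d]$ have degree at most $d$, and let $c\ge1$ bound the sum of the absolute values of its coefficients. There is a $P$ as above such that $\int P\,dt<0$ for some closed control if and only if $\Gamma$ has a zero in $\mathbb Z^d$. The coefficients of $P$ are fixed rational polynomials in $1/c$ and the coefficients of $\Gamma$.*

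*Proof.* **An auxiliary system.** Put $M=2d+4$ and $\kappa=10^4$. Let $\psi=(\psi_0,\dots,\psi_N)$ consist of the following real coordinates:

* $\psi_0=1$, $\psi_1=\omega_0$, $\psi_2$, and $\omega_1,\dots,\omega_d$;
* the real and imaginary parts of $\zeta_0,\dots,\zeta_d$ and $\xi_1,\dots,\xi_d$;
* one coordinate for each monomial of degree $2,\dots,M$ in $\omega_0,\dots,\omega_d$;
* one slack coordinate.

Consider the differential equations

$$\omega_0\frac{d\zeta_j}{d\tau}=i\kappa\,\omega_j\zeta_j,\qquad\psi_0,\ \psi_2,\ \omega_0,\dots,\omega_d\ \text{ constant}. \tag{6.1}$$

We write them as $\psi_1\,d\psi_j/d\tau=F_j(\psi)$ for $j$ in a set $J$ which contains $0,1,2$. Add the algebraic equations

$$|\zeta_0|^2=1,\qquad\omega_0(\zeta_j-1)=\xi_j(\zeta_0-1)\quad(1\le j\le d),\qquad|\psi|^2=N+1, \tag{6.2}$$

$$c^{-1}\omega_0^d\,\Gamma(\omega_1/\omega_0,\dots,\omega_d/\omega_0)=0,\qquad\psi_2=c^{-2}\omega_0^M. \tag{6.3}$$

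Define each monomial coordinate as the product of an earlier one and some $\omega_j$. This makes (6.3) linear. Using $\psi_0=1$, all the algebraic equations then take the form $G_i(\psi)=0$, and the $F_j$ and $G_i$ are quadratic forms with coefficients bounded independently of $\Gamma$ and $c$. We use the same letters for the associated symmetric bilinear forms.

**The polynomial.** Take $l=2(N+1)$ and put $m'=(h-k-1)/2$. Let $A_0,\dots,A_N$ be the variables $v_1$ of the first $N+1$ chains, and let $B_0,\dots,B_N$ be the variables $v_{m'+1}$ of the others. Let $X$ and $Y$ be the chain variables with $\dot X=A_1$ and $\dot Y=B_1$. Put $\beta=1/(k-1)$, and let $e$ be the vector with entries

$$A_iB_j-A_jB_i\quad(i<j),\qquad G_i(A,B), \tag{6.4}$$

$$X\dot B_j+\beta A_1B_j-F_j(A,B),\qquad Y\dot A_j+\beta B_1A_j-F_j(A,B)\qquad(j\in J). \tag{6.5}$$

Each entry is quadratic and of order $m'+2$. For a small rational $\delta>0$, depending only on $d$ and $k$, define

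$$P=A_0^{k-4}\big(2\delta^{-2}|e|^2-A_1^2B_2^2\big). \tag{6.6}$$

This has degree $k$ and order $h-1$. Closed controls correspond to arbitrary smooth compactly supported functions $X$, $Y$ and $A_j$, $B_j$ for $j\ne1$.

**A zero gives a negative integral.** Suppose $\Gamma(\theta)=0$ with $\theta\in\mathbb Z^d$. Choose $0<\omega_0\le1$ so that the numbers $\omega_j=\theta_j\omega_0$ have modulus at most one. Put

$$\zeta_0=e^{i\kappa\tau},\qquad\zeta_j=\zeta_0^{\theta_j},\qquad\xi_j=\omega_0\frac{\zeta_j-1}{\zeta_0-1}.$$

The $\xi_j$ are trigonometric polynomials of modulus at most one. Define the remaining coordinates by their equations, taking the slack positive. This gives a smooth periodic solution $\psi(\tau)$ with $\psi_1\psi_2>0$. For $t>0$ set

$$X=Y=t^{1-1/k},\qquad A=B=\frac{\dot X}{\omega_0}\,\psi(\log X).$$

Since $X\ddot X=-\beta\dot X^2$, we have $e=0$. Hence $P=-c_1/t$ with $c_1>0$.

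Multiply $X$, $Y$ and the $A_j,B_j$ with $j\ne1$ by a cutoff which equals one on $[1,T]$, is supported in $[1/2,2T]$, and has $j$th derivative $O(t^{-j})$. Redefine $A_1=\dot X$ and $B_1=\dot Y$. On the two transition intervals $P=O(1/t)$. So $\int P\,dt=-c_1\log T+O(1)$, which is negative for large $T$.

**A negative integral gives a zero.** Suppose $\int P\,dt<0$. Below, $C$ and the implied constants depend only on $d$ and $k$. We first find a time near which $e$ is small. Consider the measures

$$d\mu_1=A_0^{k-4}A_1^2B_2^2\,dt,\qquad d\mu_2=A_0^{k-4}|e|^2\,dt.$$

Let $U$ be the union of the open intervals $I$ with $\mu_2(I)>\delta^2\mu_1(I)$. Every compact subset of $U$ is covered by finitely many of these intervals, with overlap at most two. Hence

$$\mu_1(U)\le2\delta^{-2}\mu_2(\mathbb R)<\mu_1(\mathbb R).$$

So there is a time outside $U$ at which the density of $\mu_1$ is positive, and which is not one of the countably many simple zeros of $X$ or $Y$. Take it to be $t=0$. Then

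$$\mu_2(I)\le\delta^2\mu_1(I)\ \text{ for every interval }I\ni0,\qquad|e(0)|\le\delta\,|A_1(0)B_2(0)|. \tag{6.7}$$

At $t=0$ the minors in (6.4) show that $|A\cdot B|\ge(1-\delta^2)^{1/2}|A||B|$. The last equation of (6.2) then gives $(N+1)|A_0B_0|\ge|A||B|/2$. Multiplying $(A,X)$ and $(B,Y)$ by constants preserves (6.7). So we may assume that $A_0(0)=B_0(0)=1$, and then $|A(0)|,|B(0)|\le C$.

Put $\eta=B_1(0)$ and $\varepsilon=|B_2(0)|>0$. By (6.7), $A_1(0)=\eta(1+O(\delta))$. In particular $\eta\ne0$, so $X(0)$ and $Y(0)$ are nonzero. Moreover $A(0)-B(0)$ and the $G_i(B(0))$ are $O(\delta|\eta|\varepsilon)$. Let $\theta_j$ be the coordinate $\omega_j$ of $B(0)$ divided by $\eta$, with $\theta_0=1$, and let $\theta=(\theta_1,\dots,\theta_d)$. From (6.3), for small $\delta$,

$$\varepsilon\le2c^{-2}|\eta|^M,\qquad|\Gamma(\theta)|\le C\delta,\qquad|\theta|\le C/|\eta|. \tag{6.8}$$

It remains to show that $\theta$ is very close to an integer vector.

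The substitution $t\mapsto\sigma t$, with $X$ and $Y$ divided by $\sigma$, also preserves (6.7). Choose $\sigma$, of either sign, so that one of $X(0)$, $Y(0)$ equals $\eta$ and the other has modulus at least $|\eta|$. We claim that on $[0,1/100]$,

$$A_0,\quad B_0,\quad A_1/\eta,\quad B_1/\eta,\quad|B_2|/\varepsilon\quad\text{lie in }[1/2,2]. \tag{6.9}$$

As long as (6.9) holds we have $|X|,|Y|\ge|\eta|/2$, and (6.7) gives $\int|e|^2dt\le C\delta^2\eta^2\varepsilon^2$. For $j=0,1,2$ we have $F_j=0$, so (6.5) gives

$$|\dot B_j|\le4\beta|B_j|+2|e|/|\eta|,$$

and likewise for $A_j$. Each of the five functions $A_0,B_0,A_1,B_1,B_2$ therefore changes by at most three percent of its initial modulus, plus $C\delta\varepsilon$. Since $\varepsilon\le C|\eta|\le C$, the claim follows by continuity when $\delta$ is small.

Assume that $X(0)=\eta$. In the other case, interchange $(A,X)$ and $(B,Y)$ in what follows. Use $\tau=\log(X/\eta)$ as the time. By (6.9), $d\tau/dt$ lies between $2/5$ and $2$, and $\tau$ covers the interval $[0,1/250]$, which contains more than three periods of $e^{i\kappa\tau}$.

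Put $\psi=B/B_0$, $\tilde\psi=A/A_0$ and $E=|e|+|e|^2$. Then $\int E\,d\tau\le C\delta|\eta|\varepsilon$. The minors give $|\tilde\psi-\psi|\le C|e|$, and the last equation of (6.2) gives $|\psi|\le C(1+|e|)$. Hence (6.4) and (6.5) yield

$$G_i(\psi)=O(E),\qquad\tilde\psi_1\frac{d\psi_j}{d\tau}=F_j(\psi)+O(E)\quad(j\in J), \tag{6.10}$$

where $\tilde\psi_1/\eta\in[1/4,4]$.

It follows that each $\omega_j$ changes by $O(\delta\varepsilon)$, and so

$$\omega_j/\tilde\psi_1=\theta_j+O\big((\delta\varepsilon+E)/\eta^2\big).$$

The coefficient in the equation for $\zeta_j$ is purely imaginary, so $|\zeta_j|\le C$. Differentiating $e^{-i\kappa\theta_j\tau}\zeta_j$ and integrating, we obtain

$$\zeta_j(\tau)=\zeta_j(0)e^{i\kappa\theta_j\tau}+O(\delta\varepsilon/\eta^2),\qquad0\le j\le d. \tag{6.11}$$

Put $\gamma=(\delta\varepsilon)^{1/2}$. Let $\tau^*$ be either of the first two nonnegative times at which $\zeta_0(0)e^{i\kappa\tau^*}$ is real and positive. Since $\int E\,d\tau\le C\gamma^2$, there is a $\tau\in[\tau^*,\tau^*+\gamma]$ with $E(\tau)\le C\gamma$. At this time $|\xi_j|\le C$. Also $\zeta_0=1+O(\gamma/\eta^2)$, by (6.11) and the first equation of (6.2). The second equation of (6.2) then gives $\zeta_j=1+O(\gamma/|\eta|^3)$. By (6.11) and (6.8),

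$$\zeta_j(0)e^{i\kappa\theta_j\tau^*}=1+O(\gamma/|\eta|^3),\qquad\gamma/|\eta|^3\le C\delta^{1/2}c^{-1}|\eta|^{d-1}.$$

The two values of $\tau^*$ differ by $2\pi/\kappa$. Dividing the two relations, we find that $\theta$ is within $C\delta^{1/2}c^{-1}|\eta|^{d-1}$ of some $\theta^*\in\mathbb Z^d$. Between these points the gradient of $\Gamma$ is at most $Cc|\eta|^{1-d}$. With (6.8) this gives $|\Gamma(\theta^*)|\le C\delta^{1/2}$. For small $\delta$ the integer $\Gamma(\theta^*)$ is therefore zero. Q.E.D.

*Proof of Theorem 2.3(b).* By Matiyasevich's theorem [17], there is an integer polynomial $\Gamma(a,\theta)$ such that the set of natural numbers $a$ for which it has an integer zero $\theta$ is not recursive. Choose $d$ to bound its degree and its number of variables, and let $l_0$ be the number supplied by Lemma 6.2. For $l>l_0$, add chains which do not occur in $P$.

By Lemmas 6.1 and 6.2, we can compute from $a$ a rational functional which belongs to $C^k_h$ exactly when $\Gamma(a,\cdot)$ has no integer zero. So membership is undecidable.

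Next take $\Gamma=2\theta_1-a$ and $c=a+2$. The functional $\ell_P$ is a rational function of $a\ge0$. It belongs to $C^k_h$ when $a$ is an odd integer, and does not when $a$ is an even integer. If $C^k_h$ were semialgebraic, the set of $a$ with $\ell_P\in C^k_h$ would be a finite union of points and intervals, which is impossible. Q.E.D.

## 7. Conclusion

For the first nonvanishing brackets along a normal extremal, the question raised in [16] has a precise answer. When the controlled fields outnumber the drifts, the tests of every degree reduce to (2.5) and (2.6), and no further condition on these brackets holds. The same two formulas are necessary without normality at every exposed steep bidegree, and they decide the corresponding model problem. For even $k\ge4$ and odd $h>k$, with sufficiently many controls, no complete algebraic or algorithmic form exists.

Two matters remain open. Our negative result needs many controls, and we do not know whether it holds for a scalar control. We have also not treated the later brackets, which must be controlled before the strict forms of the conditions can give sufficient conditions for the original problem.
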